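# Fundamental Limits of Caching: The Average Rate for Small Buffer Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan and Letaief attain the optimal peak rate for small buffers with a cache that goes unused whenever some file is not requested. We ask what a small buffer should hold when the requests are independent and identically distributed, allowing arbitrary codes. For equally popular files, we determine the exact slope of the optimal average rate at zero memory, for all numbers $N\ge2$ of files and $K$ of users. For arbitrary popularity, we give an explicit quantity $s$ that equals the magnitude of this slope up to a factor tending to one as $s\to\infty$. Both results use a new nonlinear scheme, which operates at very small cache sizes. Finally, let $K\ge N$ and let each cache hold $M$ files, with $0<M\le1/K$. For any popularity, we show that the Chen–Fan–Letaief scheme has optimal average rate if and only if the event that all files are requested is at least $N-1$ times as likely as the event that exactly one is not.

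## I. Introduction

A caching system fills the users' memories before their requests are known, in order to shorten the broadcast that later serves them. Maddah-Ali and Niesen [1] showed how much is gained by coding the broadcast. Chen, Fan and Letaief [2] showed that small caches benefit from being coded too. In their scheme, here called CFL, each user stores a sum of pieces of all $N$ files. For $K\ge N$ users and cache size $M\le1/K$, its peak rate $N(1-M)$ is optimal. Larger caches were treated in [3]–[5].

If even one file is not requested, CFL ignores the caches and sends the requested files whole. This does not affect the peak rate, but under random requests it may happen most of the time. Is the waste a price worth paying, and if not, what should a small buffer store?

For equally popular files, the optimal average rate is known under uncoded placement [6]. Over all codes, it is known within a factor of about two, and exactly in some cases, such as two users [7]; see also [8]. The coded placements of [3] come with a rate for every demand, and the tension between demand types is studied in [9]. For unequal popularity, there are constant-factor results [10]–[12] and exact results for special cases under uncoded placement [13], [14]. Even for three users and three equally popular files, these works leave the slope at zero memory open.

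In this work we introduce a placement in which a user stores an *address* at which the files happen to satisfy certain parity checks. We show that it attains the optimal initial slope for equal popularity, and does so asymptotically for every popularity. We also decide exactly when CFL is optimal on average.

Several ingredients are borrowed. The converses start from the chain inequality and the symmetrization of [7], [8]. Caching only the most popular files follows [11], [12]. The norm argument in Lemma 1 is Behrend's [15]. Related extremal constructions were used in [16] for a different purpose, namely reducing the file size under uncoded placement.

## II. Problem Setting

A server holds $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. User $k\in[K]=\{1,\dots,K\}$ stores an arbitrary function $Z_k$ of the files, of at most $MF$ bits. For a demand $d=(d_1,\dots,d_K)$, the server broadcasts a message $X_d$ of $R_dF$ bits. User $k$ must recover $W_{d_k}$ from $d$, $X_d$ and $Z_k$. Cache sizes and rates are *achievable* if they are limits, as $F\to\infty$, of those of codes whose error probability vanishes for every demand.

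The requests are independent, with $\Pr(d_k=n)=p_n$ and $p_1\ge\dots\ge p_N>0$. Let $D$ be the set of requested files, and put
$$L=|D|,\qquad L_j=|D\cap[j]|,\qquad \rho_n=\Pr(n\in D)=1-(1-p_n)^K .$$

Let $\bar R(M)$ be the least achievable value of $\mathbb E R_d$. By memory sharing it is convex, and $\bar R(0)=\mathbb EL$. Hence
$$\sigma:=\lim_{M\downarrow0}\frac{\mathbb EL-\bar R(M)}{M}=\sup_{M>0}\frac{\mathbb EL-\bar R(M)}{M}.$$
Thus $\bar R(M)=\mathbb EL-\sigma M+o(M)$, and $\sigma$ is the largest average saving that a unit of memory can buy.

We write $x_+=\max(x,0)$ and $W_S=(W_n)_{n\in S}$. Empty sums are zero, and $\log$ is to base two.

## III. Main Results

**Theorem 1.** Fix $N$, $K$, integers $0\le y<j\le N$, and $\varepsilon>0$. For all sufficiently small $M$, the rates
$$R_d= L-\Big(\frac1{j-y}\sum_{i=y+1}^{L_j}i-\varepsilon\Big)M$$
are achievable simultaneously for all demands, with zero error. Consequently,
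$$\sigma\ \ge\ \sigma_{j,y}:=\frac1{j-y}\sum_{i=y+1}^{j}i\,\Pr(L_j\ge i).$$

**Theorem 2.** For equally popular files and all $N$ and $K$,
$$\sigma=\max_{0\le y<N}\ \frac1{N-y}\sum_{i=y+1}^{N}i\,\Pr(L\ge i).\tag{1}$$
In this setting, uncoded placement has optimal average rate throughout $0\le M\le N/K$ if and only if $\mathbb E[L(L+1)]\le2N$.

**Theorem 3.** For any popularity and all $N$ and $K$, let $t_j=\rho_1+\dots+\rho_j$ and
$$s=\max_{j\in[N]}\Big(j-\sqrt{j^2-t_j^2}\Big).$$
Then
$$s\ \le\ \max_{j,y}\sigma_{j,y}\ \le\ \sigma\ \le\ s+8\sqrt{(s+2)\ln(s+2)} .$$
In particular, $\sigma/s\to1$ as $s\to\infty$, uniformly in $N$, $K$ and the popularity.

**Theorem 4.** For any popularity, let $K\ge N$ and $0<M\le1/K$. Put $P_0=\Pr(L=N)$ and $P_1=\Pr(L=N-1)$. The average rate $\mathbb EL-NP_0M$ of CFL equals $\bar R(M)$ if and only if
$$P_0\ \ge\ (N-1)P_1.\tag{2}$$

We now compare these results with the earlier bounds. For equal popularity, the best uncoded placement has average rate $\mathbb EL-\sigma_{N,0}M$ on $[0,N/K]$, where $\sigma_{N,0}=\mathbb E[L(L+1)]/(2N)$ [6]. For $K\ge N$ and $m\in[N]$, Theorem 1 of [3] and memory sharing give, for every demand,
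$$R_d=L-m\binom{L+1}{m+1}\binom Nm^{-1}M,\qquad 0\le M\le \frac N{Km}.\tag{3}$$
The case $m=N$ has the rates of CFL.

In the other direction, applying the converse of [7] to each demand type separately gives, for equal popularity,
$$\sigma\le\mathbb E\Big[\max_{0\le y<N}\frac1{N-y}\sum_{i=y+1}^{L}i\Big].\tag{4}$$
Formula (1) moves the maximum outside the expectation. Example 2 shows that both the earlier schemes and this converse can miss the true value.

To interpret (2), let $\mu=\sum_n(1-p_n)^K$ be the expected number of unrequested files. We have $P_0\ge1-\mu$ and $P_1\le\mu$, and Section V-D shows that $P_1\ge P_0\mu$. So (2) holds if $\mu\le1/N$ and fails if $\mu>1/(N-1)$. For equal popularity, CFL therefore becomes optimal on average at $K\sim2N\ln N$. This is twice the number of users at which all files become likely to be requested.

## IV. Examples

**Example 1.** Take $N=K=3$ with equal popularity, and use Theorem 1 with $j=3$ and $y=1$. A block of each file is cut into three tables, one for each user. Each table has $q^2$ symbols from a large field $\mathbb F_q$.

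User $k$ stores an address at which its tables in the three files agree. It does not store their common value. The address costs two symbols. Up to lower-order terms, the server then saves $0$, $2$ or $5$ symbols when one, two or three distinct files are requested. These cases account for $3$, $18$ and $6$ of the $27$ demands. The average saving per cached symbol is
$$\frac{18\cdot2+6\cdot5}{27\cdot2}=\frac{11}9,$$
which is optimal by Theorem 2.

**Example 2.** For three equally popular files, the savings per unit of memory are as follows.

| $K$ | CFL | Uncoded | Best of (3) | Exact $\sigma$ | Bound (4) |
|---|---|---|---|---|---|
| 3 | 0.667 | 1.148 | 1.148 | **1.222** | 1.370 |
| 4 | 1.333 | 1.420 | 1.531 | **1.630** | 1.864 |
| 5 | 1.852 | 1.609 | 1.893 | **1.914** | 2.226 |
| 6 | 2.222 | 1.738 | 2.222 | **2.222** | 2.479 |

For $K\ge3$, condition (2) reads $3^K-9\cdot2^K+15\ge0$. It holds exactly when $K\ge6$.

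**Example 3.** Let $N\to\infty$ with two popularity levels, each containing half of the files. Suppose that $\rho_n\to1$ on the first level and $\rho_n\to\rho$ on the second. The function $j-\sqrt{j^2-t^2}$ is convex in $(j,t)$ on $0\le t\le j$, so only $j=N/2$ and $j=N$ matter in Theorem 3. Hence
$$\frac\sigma N\ \to\ \max\Big\{\frac12,\ 1-\sqrt{1-(1+\rho)^2/4}\Big\}.$$
The second term wins when $\rho>\sqrt3-1$. For smaller $\rho$, nothing is lost to leading order by leaving the second level out of the caches.

## V. Proof of Theorems

### A. Proof of Theorem 1

Requested files outside $[j]$ are sent whole, and so are all requested files if $L_j\le y$. Otherwise, a user who wants a file outside $[j]$ is assigned a dummy request in $D\cap[j]$. So we may assume that $D\subseteq[j]$ and $L>y$. Put $g=\sum_{i=y+1}^Li$.

Let $b$ be a large power of two, and set
$$r=b^{j^2},\qquad q=b^r,\qquad h=j^j.$$
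Let $C\subseteq\mathbb F_q^j$ be a Reed–Solomon code of dimension $y$, with $C=\{0\}$ if $y=0$. Its projection $C_S$ on a coordinate set $S$ has $q^{\min(|S|,y)}$ words. Let $\mathcal Z$ be a set of $q^{j-y}$ addresses.

A *block* of a file is an element of $\mathcal A=\mathbb F_q^{[K]\times\mathcal Z}$. Given blocks $w_1,\dots,w_j$, user $k$ will store an address $z_k$ such that $(w_n(k,z_k))_{n\in[j]}\in C$. None of $q$, $C$ and $\mathcal Z$ depends on the demand.

We first construct labels for the delivery, then a random decoder for one block, and finally the code.

**Lemma 1.** There are disjoint label sets $U_n$ $(n\in D)$, a set $U\subseteq\prod_{n\in D}U_n$, and a relation $\sim$ on labels with the following properties.

1. $|U_n|=(h^rq)^{L-y}$ and $|U|\ge q^ge^{-r}$.
2. $u_a\sim u_n$ for all $u\in U$ and $a,n\in D$.
3. Let $u\in U$, let $a\in D$, and let $v$ be uniform on $U_a$. The law of $\Sigma=\{n\in D:v\sim u_n\}$ does not depend on $u$, and $\Pr(\Sigma=S)\le q^{-(|S|-y)_+}$ for every $S\subseteq D$.

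*Proof.* Each $U_n$ is a copy of the set of arrays $v=(v_{y+1},\dots,v_L)$ with rows $v_i\in\{0,\dots,hb-1\}^r$. We regard the rows as real vectors.

Consider tuples $(\phi_{y+1},\dots,\phi_L)$ of integer polynomials with $\deg\phi_i<i$ and coefficients in $\{0,\dots,b-1\}$. There are $b^g$ such tuples, and $b^g$ divides $r$. Take a sequence $\phi^{(1)},\dots,\phi^{(r)}$ in which every tuple occurs equally often, and put
$$u_{n,i}=\big(\phi^{(1)}_i(n),\dots,\phi^{(r)}_i(n)\big),\qquad n\in D,\quad y<i\le L .$$
The entries lie in $\{0,\dots,hb-1\}$. Let $U$ consist of all $u$ obtained in this way.

The values at the $L$ points of $D$ determine the polynomials, so distinct sequences give distinct $u$. Counting only concatenations of permutations of the tuples gives
$$|U|\ge\big((b^g)!\big)^{r/b^g}\ge(b^g/e)^r .$$
This proves property 1.

Permutations of the $r$ positions act transitively on $U$. Hence $Q_i(a,n)=\langle u_{a,i},u_{n,i}\rangle$ is the same for all $u\in U$. For $v\in U_a$ and $v'\in U_n$, define $v\sim v'$ to mean
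$$\|v_i\|^2=Q_i(a,a)\quad\text{and}\quad\langle v_i,v'_i\rangle=Q_i(a,n)\qquad\text{for all }i.$$
Property 2 is immediate. The permutations also preserve $\sim$ and the uniform law on $U_a$, so the law of $\Sigma$ does not depend on $u$.

Suppose that $v\sim u_n$ for all $n\in S$, and let $y<i\le|S|$. By Lagrange interpolation, $u_{a,i}$ is a real linear combination of the vectors $u_{n,i}$ with $n\in S$. Each of these has the same inner product with $v_i$ as with $u_{a,i}$. Therefore
$$\langle v_i,u_{a,i}\rangle=\|u_{a,i}\|^2=\|v_i\|^2,$$
which forces $v_i=u_{a,i}$. So $(|S|-y)_+$ independent rows of $v$ are prescribed, each with probability $(hb)^{-r}\le1/q$. ∎

Fix the demand. A *configuration* consists of blocks $w_n\in\mathcal A$ $(n\in D)$ and addresses $z_1,\dots,z_K$ such that $(w_n(k,z_k))_{n\in D}\in C_D$ for every $k$. A *decoder* is a family of maps $\psi_k:\mathcal Z\to\mathcal A$. It *serves* the configuration if $\psi_k(z_k)=w_{d_k}$ for all $k$.

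**Lemma 2.** There is a random decoder that serves each fixed configuration with probability at least
$$\beta=|\mathcal A|^{-L}q^gc^{-r},\qquad\text{where } c=e(2h)^{jK}.$$

*Proof.* We generate a candidate block $A_n^v\in\mathcal A$ for every $n\in D$ and $v\in U_n$. The cells $(k,z)\in[K]\times\mathcal Z$ are generated independently, and each is *active* with probability $2^{-L}$.

At an active cell, draw a uniform label $\lambda(k,z)\in U_{d_k}$ and an independent uniform word $x\in C$. Set $A_n^v(k,z)=x_n$ whenever $\lambda(k,z)\sim v$. Draw the other entries $A_n^v(k,z)$ independently and uniformly.

Fix $u\in U$, and consider the column $(A_n^{u_n}(k,z))_{n\in D}$ at an active cell. Given that $\{n:\lambda(k,z)\sim u_n\}=S$, the column is uniform on the $q^{L-(|S|-y)_+}$ vectors whose restriction to $S$ lies in $C_S$. By property 3, its law $\nu_k$ does not depend on $u$, and $\nu_k\le2^Lq^{-L}$ pointwise. Therefore
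$$\nu_k'=\frac{q^{-L}-2^{-L}\nu_k}{1-2^{-L}}$$
is a probability law on $\mathbb F_q^D$.

At an inactive cell, draw $x'$ from $\nu_k'$ and set $A_n^v(k,z)=x'_n$ for all $n$ and $v$. With this choice, the column $(A_n^{u_n}(k,z))_{n\in D}$ is unconditionally uniform for every $u\in U$.

Define $\psi_k(z)=A_{d_k}^{\lambda(k,z)}$ at active cells, and $\psi_k(z)=0$ elsewhere. Given a configuration, let $E_u$ be the event that

- every cell $(k,z_k)$ is active and has label $u_{d_k}$, and
- $A_n^{u_n}=w_n$ for every $n\in D$.

On $E_u$ the decoder serves the configuration. The events $E_u$ are disjoint, because the labels of the cells $(k,z_k)$ determine $u$.

Each cell other than the $K$ cells $(k,z_k)$ contributes a factor $q^{-L}$ to $\Pr(E_u)$. At $(k,z_k)$, given the label $u_{d_k}$, the column is uniform on $C_D$ by property 2. This cell thus contributes
$$2^{-L}\,|U_{d_k}|^{-1}q^{-y}=q^{-L}\,2^{-L}h^{-r(L-y)} .$$
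Hence $\Pr(E_u)\ge|\mathcal A|^{-L}(2h)^{-rjK}$. Summing over $u\in U$ proves the lemma. ∎

We use a standard consequence of the union bound. If a random object suits each of $\Omega$ cases with probability at least $\alpha$, then some fixed list of $\lfloor\alpha^{-1}\ln\Omega\rfloor+1$ objects contains a suitable one for every case. Let each file consist of $B$ blocks, so that $F=B\log|\mathcal A|$. In both applications below, $\ln\Omega=O(B)$.

*Placement phase.* Add a uniformly random shift to the files $1,\dots,j$. For a given block and user, an address whose column lies in $C$ then exists with probability $1-(1-1/|\mathcal Z|)^{|\mathcal Z|}\ge1/2$. These $KB$ events are independent. So there is a fixed list of $2^{KB}O(B)$ shifts such that, for every library, one of them provides all $KB$ addresses. Each user stores the index of that shift and its own $B$ addresses. This takes
$$B\big((j-y)\log q+K\big)+O(\log B)\ \text{ bits}.$$

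*Delivery phase.* The shifted requested files and the stored addresses form $B$ configurations. Independent decoders from Lemma 2 serve all of them with probability at least $\beta^B$. So for each demand there is a fixed list of $\beta^{-B}O(B)$ decoder sequences that covers every case. The server sends the index of a suitable sequence, which takes
$$LF-B(g\log q-r\log c)+O(\log B)\ \text{ bits}.$$
Each user applies the indicated maps to its addresses and removes the shift.

As $B\to\infty$, the cache size $M$ tends to a positive limit, and the saving per unit of memory tends to
$$\frac{g\log q-r\log c}{(j-y)\log q+K}.$$
Since $\log q=r\log b$, this tends to $g/(j-y)$ as $b\to\infty$. Fix $b$ large enough for all demands. Memory sharing with the scheme that has no cache then gives Theorem 1.

### B. Proof of Theorem 2

We first set up two inequalities that all three converses draw on. Running a code on $K!$ parts of the files, once for each permutation of the users, does not change its average rate. So we may assume that joint entropies of files and caches are invariant under permutations of the users. Define
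$$f(i,S)=\tfrac1FH(Z_1,\dots,Z_{\min(i,K)}\mid W_S).$$
By symmetry and because conditioning reduces entropy, the increment $f(i+1,S)-f(i,S)$ lies in $[0,M]$ and is nonincreasing in both $i$ and $S$. In particular, $f(i,S)/i$ is nonincreasing in $i$.

For $n\notin S$, independence of the files gives
$$f(i,S)-f(i,S\cup\{n\})=1-\tfrac1FH(W_n\mid Z_1,\dots,Z_{\min(i,K)},W_S).\tag{5}$$
This is nonnegative and nondecreasing in both $i$ and $S$. Let $J_n(S)$ denote its value at $i=|S|+1$.

Let $n_1,\dots,n_L$ be any ordering of $D$, and put $D_i=\{n_1,\dots,n_i\}$. Then [7, Lemma 2] states that
$$L-R_d\le\sum_{i=1}^LJ_{n_i}(D_{i-1}).\tag{6}$$
Here and below we omit terms that vanish as $F\to\infty$. To see (6), relabel the users so that user $i$ requests $n_i$, and let $V_i=(Z_1,\dots,Z_i,W_{D_{i-1}})$. Fano's inequality gives $H(X_d|V_i)\ge H(W_{n_i}|V_i)+H(X_d|V_i,W_{n_i})-o(F)$. For $i<L$, the last entropy is at least $H(X_d|V_{i+1})$. Summing over $i$ yields (6).

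The next lemma charges the memory for all files, requested or not.

**Lemma 3.** Suppose that the sets $S_1,\dots,S_N\subseteq[N]$ are totally ordered by inclusion, in any order, and that $n\notin S_n$ for each $n$. Then
$$\sum_{n=1}^N\frac{J_n(S_n)}{|S_n|+1}\le M .$$

*Proof.* Relabel the files so that $i_n=|S_n|+1$ is nondecreasing. If $a\in S_n$, then $S_a\subsetneq S_n$ because $a\notin S_a$, and so $a<n$. Thus $S_n\subseteq[n-1]$, and (5) gives
$$\frac{J_n(S_n)}{i_n}\le\frac{f(i_n,[n-1])}{i_n}-\frac{f(i_n,[n])}{i_n}.$$
Since $f(i_{n+1},[n])/i_{n+1}\le f(i_n,[n])/i_n$, the sum over $n$ is at most $f(i_1,\emptyset)/i_1\le M$. ∎

Now let the files be equally popular, and write $\omega_i=i\Pr(L\ge i)$. Let $\delta_i$ be the average of $J_n(S)/i$ over all pairs with $|S|=i-1$ and $n\notin S$. Averaging (6) over the demand and a uniform ordering of $D$ gives
$$\mathbb E[L-R_d]\le\sum_{i=1}^N\omega_i\delta_i .$$

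Let $\delta_i^*=\max_{m\le i}\delta_m$, attained at $m(i)\le i$. For a uniform permutation $\pi$ of $[N]$, apply Lemma 3 with $S_{\pi(i)}=\{\pi(1),\dots,\pi(m(i)-1)\}$. Taking expectations gives $\sum_i\delta_i^*\le M$.

The sequence $\delta^*$ is nonnegative and nondecreasing, so $\delta_i^*=\sum_{y=0}^{i-1}a_y$ with all $a_y\ge0$. Then $\sum_y(N-y)a_y\le M$, and
$$\mathbb E[L-R_d]\le\sum_{y=0}^{N-1}a_y\sum_{i>y}\omega_i=\sum_{y=0}^{N-1}(N-y)a_y\,\sigma_{N,y}\le M\max_y\sigma_{N,y}.$$
Together with Theorem 1, this proves (1).

By the result of [6] quoted in Section III, uncoded placement is optimal throughout $[0,N/K]$ exactly when $y=0$ attains the maximum in (1). It remains to show that this happens exactly when $\sigma_{N,0}\le1$.

If $\sigma_{N,0}>1=\omega_1$, then $\sigma_{N,1}>\sigma_{N,0}$. Now suppose that $\sigma_{N,0}\le1$. We have
$$\Pr(L=i)=N^{-K}\frac{N!}{(N-i)!}\left\{{K\atop i}\right\},$$
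and the Stirling numbers of the second kind are log-concave in $i$ [17]. Products and tail sums preserve log-concavity, so $\omega$ is unimodal. The numbers $\omega_i-\sigma_{N,0}$ are therefore nonnegative on an initial interval and negative afterwards. They sum to zero, so all their tail sums are nonpositive. Hence $\sigma_{N,y}\le\sigma_{N,0}$ for every $y$, and Theorem 2 follows.

### C. Proof of Theorem 3

For the lower bound, let $j$ attain the maximum defining $s$, and put $t=t_j$ and $y=\lfloor s\rfloor$. Then $s\le t<j$ and $2sj=s^2+t^2$. Since $\mathbb EL_j=t$, Jensen's inequality gives
$$2(j-y)\sigma_{j,y}\ge\mathbb E[L_j(L_j+1)]-y(y+1)\ge t^2+t-y^2-y .$$
The right side exceeds $2s(j-y)$ by $t-y-(s-y)^2\ge0$. Hence $\sigma_{j,y}\ge s$.

For the upper bound, we apply (6) in a random order chosen according to the popularity. Two lemmas are needed.

**Lemma 4.** If $\varphi$ is a nondecreasing function of $D\setminus\{n\}$, then
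$$\mathbb E[\varphi\mid n\in D]\le\mathbb E\varphi\le\mathbb E[\varphi\mid n\notin D].$$
In particular, $\Pr(S\subseteq D)\le\prod_{n\in S}\rho_n$ for every $S$.

*Proof.* Redraw every request for $n$ from the popularity law conditioned on avoiding $n$. This can only enlarge $D\setminus\{n\}$, and it produces the law of the demand given $n\notin D$. That proves the second inequality. The first follows because $\mathbb E\varphi$ is a weighted average of the two conditional means. The product bound follows by induction on $|S|$. ∎

**Lemma 5.** There are independent nonnegative random variables $T_1,\dots,T_N$ with densities such that, for all $n$ and all $t\ge0$,
$$\rho_n\,\mathbb E(T_n-s)_+\le s(1-\rho_n),\qquad\sum_{a=1}^N\rho_a\Pr(T_a<t)\le t .\tag{7}$$

*Proof.* Take any set of $j$ files, and let $t\le t_j$ be the sum of their $\rho_n$. Then
$$\tfrac12(t-s)_+^2\le s(j-t).\tag{8}$$
This is clear if $t\le s$. Otherwise $0\le j-s\le\sqrt{j^2-t^2}$, and squaring gives (8).

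For an ordering $\pi$ of the files, lay intervals $I_n^\pi$ of lengths $\rho_n$ end to end in that order, starting at zero. Put
$$\Delta_n^\pi=\int_{I_n^\pi}(t-s)_+\,dt-s(1-\rho_n).$$
By (8), the sum of $\Delta_n^\pi$ over any initial segment of $\pi$ is nonpositive. Given weights $a_n\ge0$, choose $\pi$ in order of decreasing weight. Summation by parts then gives $\sum_na_n\Delta_n^\pi\le0$. By the minimax theorem, there is a law on orderings under which $\mathbb E\Delta_n^\pi\le0$ for every $n$.

Independently for each $n$, draw $\pi$ from this law and let $T_n$ be uniform on $I_n^\pi$. This gives the first inequality in (7). The second holds because the intervals of each ordering are disjoint. ∎

Take the $T_n$ independent of the demand. Put $D(t)=\{n\in D:T_n<t\}$ and $\kappa(t)=\max(t,s)$, and define
$$\xi_n=\frac{J_n(D(T_n))}{\kappa(T_n)},\qquad \zeta_n=\sup_{t\ge0}\frac{J_n(D(t)\setminus\{n\})}{\kappa(t)} .$$
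Then $\xi_n\le\zeta_n$. Order $D$ by the times $T_n$ in (6). Since $\kappa(t)=s+(t-s)_+$, we get
$$\mathbb E[L-R_d]\le\mathbb E\sum_{n\in D}\big(s\,\xi_n+(T_n-s)_+\zeta_n\big).$$

The variable $\zeta_n$ does not depend on $T_n$. Given the other times, it is a nondecreasing function of $D\setminus\{n\}$. Lemma 4 and (7) therefore give
$$\mathbb E\big[\mathbf 1_{n\in D}(T_n-s)_+\zeta_n\big]\le s(1-\rho_n)\,\mathbb E[\zeta_n\mid n\notin D]=s\,\mathbb E\big[\mathbf 1_{n\notin D}\zeta_n\big].$$
Hence
$$\mathbb E[L-R_d]\le s\,\mathbb E\Big[\sum_{n\in D}\xi_n+\sum_{n\notin D}\zeta_n\Big].\tag{9}$$

The sets $D(t)$ are nested. So Lemma 3 applies with $S_n=D(T_n)$ for $n\in D$, and with $S_n=D(\tau_n)$ for $n\notin D$, where the times $\tau_n$ are arbitrary. It shows that the bracket in (9) is at most $M\Gamma$, where
$$\Gamma=\sup_{t\ge0}\frac{|D(t)|+1}{\kappa(t)}.$$
Thus $\sigma\le s\,\mathbb E\Gamma$.

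To bound $\mathbb E\Gamma$, fix $0<\varepsilon\le1$. By Lemma 4 and (7),
$$\mathbb Ee^{\varepsilon|D(t)|}=\sum_{S\subseteq[N]}(e^\varepsilon-1)^{|S|}\Pr(S\subseteq D(t))\le e^{(e^\varepsilon-1)t}.$$
Let $Y\ge0$ be the maximum of $|D(i)|-(1+\varepsilon)i$ over integers $i\ge0$. Since $e^\varepsilon\le1+\varepsilon+\frac34\varepsilon^2$,
$$\mathbb Ee^{\varepsilon Y}\le\sum_{i\ge0}e^{-\varepsilon^2i/4}\le1+4\varepsilon^{-2}.$$
Rounding $t$ up gives $|D(t)|+1\le(1+\varepsilon)t+3+Y$, so $s\Gamma\le(1+\varepsilon)s+3+Y$. By Jensen's inequality,
$$\sigma\le s+\varepsilon s+3+\varepsilon^{-1}\ln(1+4\varepsilon^{-2}).$$

Put $x=s+2$ and $\varepsilon=\sqrt{(\ln x)/x}$. Then $1+4\varepsilon^{-2}\le x^4$ and $x\ln x\ge1$. The last three terms are therefore at most $1$, $3$ and $4$ times $\sqrt{x\ln x}$, respectively. This proves Theorem 3.

### D. Proof of Theorem 4

Suppose first that (2) fails. Scheme (3) with $m=N-1$ is available for all $M\le1/K$, and its average saving is
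$$\Big(NP_0+\frac{(N-1)P_1-P_0}{N}\Big)M>NP_0M .$$
So CFL is not optimal.

Now suppose that (2) holds. For $S\subsetneq[N]$, put
$$\eta(S)=M-\big(f(|S|+1,S)-f(|S|,S)\big).$$
This is nonnegative and nondecreasing in $S$. Regrouping the terms of (6) gives
$$L-R_d\le LM-\sum_{i=0}^{L-1}\eta(D_i)-f(L,D).\tag{10}$$
If $D\ne[N]$, concavity of $f(\cdot,D)$ gives $f(L,D)\ge L(M-\eta(D))$. Hence
$$L-R_d\le L\,\eta(D).\tag{11}$$

Define
$$\eta_n=\eta([N]\setminus\{n\}),\qquad x_n=\max_{a\ne n}\eta([N]\setminus\{n,a\}),\qquad\theta=\max_n(\eta_n+x_n).$$
Apply (10) to $D=[N]$, with the last two files chosen to attain $\theta$, and apply (11) otherwise. This yields
$$L-R_d\le\begin{cases}NM-\theta,&D=[N],\\ (N-1)(\theta-x_n),&D=[N]\setminus\{n\},\\ (N-2)\sum_{n\notin D}x_n,&L\le N-2.\end{cases}$$
Let $\alpha_n=\Pr(D=[N]\setminus\{n\})$. Averaging over the demand gives
$$\mathbb E[L-R_d]\le NP_0M-\theta\big(P_0-(N-1)P_1\big)-\sum_nx_n\big((N-1)\alpha_n-(N-2)(1-\rho_n)\big).\tag{12}$$

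Lemma 4, applied to the indicator that all files other than $n$ are requested, gives $\alpha_n\ge(1-\rho_n)P_0$. Summing over $n$ gives $P_1\ge P_0\mu$. Since $P_0>0$, condition (2) forces $\mu\le1/(N-1)$. Hence $P_0\ge1-\mu\ge(N-2)/(N-1)$, and so
$$(N-1)\alpha_n\ge(N-2)(1-\rho_n).$$

Every term subtracted in (12) is therefore nonnegative. No code saves more than $NP_0M$ on average, and CFL saves exactly this amount. Theorem 4 follows.

## VI. Conclusion

We determined the initial slope of the optimal average rate over all codes. The result is exact for equally popular files, and asymptotically exact for arbitrary popularity as the slope grows. For $K\ge N$ and $0<M\le1/K$, we also found exactly when CFL is optimal on average.

Two questions remain. We do not know whether $\sigma=\max_{j,y}\sigma_{j,y}$ holds exactly for every popularity. Also, the scheme of Theorem 1 is not explicit and approaches its slope only at extremely small $M$, so it is open how much of its gain survives at practical cache sizes.
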